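\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{dfn*}{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathsf{P}}

\begin{document}

\title{From Transport-Entropy to Gaussian Isoperimetry under Semi-Convexity: the Optimal Constant and the Critical Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure on a Riemannian manifold with generalized Ricci curvature at least $-\kappa$, where $\kappa\ge0$, and suppose that $G\,W_1(\nu,\mu)\le\sqrt{2H(\nu|\mu)}$ for all $\nu$, where $G>0$. When $G^2>\kappa$, a Gaussian isoperimetric inequality is obtained with constant $\frac12(G-\kappa/G)$. This is the constant with which Otto and Villani deduced the weaker log-Sobolev inequality from the stronger $W_2$ hypothesis. A measure on the half-line attaining it is constructed for every $G^2\ge\kappa$, so neither result can be improved. In the critical case $G^2=\kappa$ the log-Sobolev inequality may fail, yet the $W_1$ inequality still implies the $W_2$ inequality up to a universal factor. For $G^2<\kappa$ even the Poincar\'e inequality may fail. This determines the exact range of E.~Milman's reverse Jensen inequality in the quadratic case. The main tool is an isoperimetric analogue of the HWI inequality, which involves only the $1$-Wasserstein distance.
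\end{abstract}

\section{Introduction}

Let $\mu$ be a Borel probability measure on a complete separable metric space $(\Omega,d)$. For a Borel set $E$ write $E_\eps:=\{x : d(x,E)<\eps\}$ and $\mu^+(E):=\liminf_{\eps\to0}\mu(E_\eps\setminus E)/\eps$. The isoperimetric profile is $\I(v):=\inf\{\mu^+(E):\mu(E)=v\}$, and $\I_\gamma$ denotes that of the standard Gaussian measure.

Isoperimetry is one of several ways of comparing $\mu$ with a Gaussian measure. We denote by $G_{Iso}$, $G_{LS}$ and $G_s$ ($s=1,2$) the largest constants $G\ge0$ for which, respectively:
\begin{align*}
G\,\I_\gamma(v)&\le \I(v) && \forall v\in(0,1)~,\\
G^2\, Ent_\mu(f^2)&\le 2\int|\nabla f|^2d\mu && \forall \text{ locally Lipschitz } f~,\\
G\, W_s(\nu,\mu)&\le\sqrt{2H(\nu|\mu)} && \forall \text{ probability measures }\nu~.
\end{align*}
Here $W_s$ is the Wasserstein distance and $H$ is the relative entropy. These are the Gaussian isoperimetric, log-Sobolev and Transport-Entropy inequalities. All four constants equal $1$ for the standard Gaussian measure. In the Riemannian setting they form a hierarchy (see \cite{BL,OV} and \cite[Section 2.2]{Mil12}):
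\begin{equation}\label{eq:hierarchy}
G_{Iso}\le G_{LS}\le G_2\le G_1~.
\end{equation}

E.~Milman \cite{Mil10,Mil12} showed that if the curvature is at least $-\kappa$ and $G_1^2>\kappa$, the hierarchy can be reversed with bounds which do not depend on the dimension. In particular, he obtained the \emph{reverse Jensen inequality} \cite[Theorem 6.2]{Mil12}:
\begin{equation}\label{eq:milman}
G_1^2>\kappa\quad\Rightarrow\quad G_2\ge c(G_1,\kappa)>0~.
\end{equation}
The purpose of this work is to find out how far these statements can be improved, both in the constant and in the range of parameters.

\subsection{Setup}

From here on $\Omega$ is either $\R$ or a complete connected Riemannian manifold $(M,g)$ of dimension $n\ge2$, with its geodesic distance. We always assume $\kappa\ge0$.

\begin{dfn*}
A probability measure $\mu$ is \emph{smoothly $\kappa$-semi-convex} if $\mu=e^{-\psi}vol|_S$, where $S$ is open and geodesically convex, $\psi\in C^\infty(S)$, and $Ric_g+Hess_g\psi\ge-\kappa g$ on $S$. It is \emph{$\kappa$-semi-convex} if it is a total-variation limit of smoothly $\kappa_k$-semi-convex measures with $\kappa_k\to\kappa$.
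\end{dfn*}

By truncation and mollification, this includes every probability density $e^{-\psi}$ on $\R^n$ for which $\psi+\kappa|x|^2/2$ is convex with values in $\R\cup\{+\infty\}$.

\subsection{The optimal constant}

We show in Theorem \ref{thm:main} that every $\kappa$-semi-convex measure with $G_1^2>\kappa$ satisfies:
\begin{equation}\label{eq:main}
G_{Iso}\ge\frac12\Big(G_1-\frac{\kappa}{G_1}\Big)~.
\end{equation}
Compare this with the bound which Otto and Villani \cite{OV} derived from their HWI inequality when $G_2^2>\kappa$:
\begin{equation}\label{eq:OV}
G_{LS}\ge\frac12\Big(G_2-\frac{\kappa}{G_2}\Big)~.
\end{equation}
Thus all three steps of (\ref{eq:hierarchy}) can be reversed at the price previously paid for the middle one. When $\kappa=0$, the four constants are within a factor $2$ of each other.

This price cannot be lowered. For every $G>0$ with $G^2\ge\kappa$, Theorem \ref{thm:example} provides a $\kappa$-semi-convex measure with:
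\[
G_1=G_2=G~,\qquad G_{LS}=G_{Iso}=\frac12\Big(G-\frac\kappa G\Big)~.
\]
Hence both (\ref{eq:main}) and (\ref{eq:OV}) are optimal for all admissible values of the parameters.

\subsection{The range of the reverse Jensen inequality}

When $G^2=\kappa$, the measure just described has no log-Sobolev inequality. Any proof of (\ref{eq:milman}) which passes through the top of the hierarchy must therefore degenerate as $G_1^2\downarrow\kappa$. The inequality itself does not degenerate. We show in Theorem \ref{thm:critical} that $\kappa$-semi-convex measures satisfy:
\[
G_1^2\ge\kappa\quad\Rightarrow\quad G_2\ge c\,G_1~,
\]
with a universal $c>0$, whose best value we do not determine. Below the threshold there are examples with $G_2=0$. In summary, the infima of the constants over all $\kappa$-semi-convex measures with $G_1=G>0$ are:
\begin{center}
\begin{tabular}{c|ccc}
 & $G^2>\kappa$ & $G^2=\kappa$ & $G^2<\kappa$\\ \hline
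$\inf G_{Iso}=\inf G_{LS}$ & $\frac12(G-\kappa/G)$ & $0$ & $0$\\
$\inf G_2$ & $\simeq G$ & $\simeq G$ & $0$
\end{tabular}
\end{center}
The critical example also confirms a doubt raised in \cite[Section 2.3]{Mil12} about costs of sub-quadratic growth (Corollary \ref{cor:GGM}).

\subsection{Organization}

Section \ref{sec:pre} reviews earlier results and sets up the localization we use. In Section \ref{sec:HWI} we prove an isoperimetric HWI inequality and deduce (\ref{eq:main}). The examples are constructed in Section \ref{sec:examples}, and the critical case is treated in Section \ref{sec:critical}.

\section{Preliminaries}\label{sec:pre}

The letters $c,c',c_0,C$ denote positive universal constants, and $\simeq$ denotes equivalence up to such constants.

\subsection{Definitions and Notation}

For a cost function $\mathsf c$, the transport cost between $\nu$ and $\mu$ is the infimum of $\int\mathsf c\,d\pi$ over all couplings $\pi$. For $\mathsf c=d^s$ it is denoted by $W_s^s(\nu,\mu)$. We write $Ent_\mu(h):=\int h\log(h/\int h\,d\mu)\,d\mu$. We set $H(\nu|\mu):=Ent_\mu(d\nu/d\mu)$ if $\nu\ll\mu$, and $H(\nu|\mu):=+\infty$ otherwise. The conditioning of $\mu$ on $A$ is denoted by $\mu_A$. In the notation of \cite{Mil12}, $G_{Iso}=D_{Iso_2}$, $G_{LS}=\sqrt2D_{LS_2}$ and $G_s=\sqrt2D_{TE_{s,2}}$. Multiplying the distance by $\lambda$ divides these constants by $\lambda$, and $\kappa$ by $\lambda^2$.

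By Kantorovich--Rubinstein duality, $W_1(\nu,\mu)$ is the supremum of $\int u\,d(\nu-\mu)$ over $1$-Lipschitz $u$. If $G_1>0$ then $\mu$ has a finite first moment. By the theorem of Bobkov and G\"otze \cite{BG}, $G_1\ge1$ if and only if:
\begin{equation}\label{eq:BG}
\int e^{\lambda u}d\mu\le e^{\lambda^2/2}\qquad\forall\lambda\ge0\quad\forall\text{ $1$-Lipschitz $u$ with }\int u\,d\mu=0~.
\end{equation}

A Borel set $N$ is called an \emph{$\eps$-barrier} between $A$ and $B$ if every minimizing geodesic from $A$ to $B$ meets $N$ in a set of length at least $\eps$. For example, $E_\eps\setminus E$ is an $\eps$-barrier between $E$ and $\Omega\setminus E_\eps$, since $d(\cdot,E)$ is $1$-Lipschitz.

\subsection{Previously Known Reversals}

Besides (\ref{eq:OV}), the classical results are those of Bakry and Ledoux \cite{BL}, who passed from log-Sobolev to Gaussian isoperimetric inequalities, and of Wang \cite{Wang}, who deduced a log-Sobolev inequality from $\int\exp(\delta\, d(x,x_0)^2)d\mu<\infty$ with $\delta>\kappa/2$. Chen and Wang \cite{CW} showed that no $\delta<\kappa/2$ suffices.

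The dimension-free passage from concentration to isoperimetry is due to Milman \cite{Mil10}. Other approaches were found by Ledoux \cite{Led} and, for functional inequalities, by Gozlan, Roberto and Samson \cite{GRS}. When $\kappa=0$, the argument of \cite[Section 4]{Mil10} already yields the factor $\frac12$ of (\ref{eq:main}) asymptotically as $v\to0$, and a sharp bound on the linear isoperimetric constant in terms of concentration appears in \cite{Mil11}. For log-concave measures on $\R^n$, the recent preprint \cite{OAI} obtains a log-Sobolev inequality, up to a universal factor, from (\ref{eq:BG}) for linear $u$ only. We are not aware of an earlier determination of the optimal constant in (\ref{eq:main}), even for $\kappa=0$ or with $G_{LS}$ in place of $G_{Iso}$.

Measures with $G_2>0=G_{LS}$ were first found by Cattiaux and Guillin \cite{CG}, using a potential whose second derivative is unbounded below. See also Gozlan \cite{Goz}.

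\subsection{Localization}

A \emph{$\kappa$-needle} is a measure carried by a minimizing geodesic which, in an arclength parametrization by an open interval $J$, has a smooth positive density $p$ with $(\log p)''\le\kappa$. We identify the geodesic with $J$.

\begin{thm}[Klartag {\cite[Theorems 1.4 and 1.5]{Kla}}]\label{thm:klartag}
Let $n\ge2$, let $\mu$ be smoothly $\kappa$-semi-convex, and let $f$ be a bounded function of bounded support with $\int f\,d\mu=0$. There are a $1$-Lipschitz function $u$ maximizing $\int uf\,d\mu$ and a measurable set $T$ with the following properties.
\begin{enumerate}
\item $f=0$ $\mu$-almost everywhere outside $T$, and $|u(x)-u(y)|=d(x,y)$ is an equivalence relation on $T$.
\item There is a disintegration $\mu|_T=\int\mu_\alpha\,d\PP(\alpha)$ over the equivalence classes, and the union of a $\PP$-measurable family of classes is measurable.
\item Almost every $\mu_\alpha$ is a $\kappa$-needle carried by the class $\alpha$ and parametrized by $u$, and satisfies $\int f\,d\mu_\alpha=0$.
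\end{enumerate}
\end{thm}

We use it in the following form, familiar from the solution of Monge's problem.

\begin{prop}\label{prop:loc}
Let $\mu$ be smoothly $\kappa$-semi-convex. Let $A,B$ be bounded Borel sets with $d(A,B)>0$, $a:=\mu(A)>0$ and $b:=\mu(B)>0$. There are a $1$-Lipschitz function $u$ on $\Omega$, a probability measure $\PP$, and $\kappa$-needles $\mu_\alpha$ parametrized by $u$, such that:
\begin{enumerate}
\item $\int\mu_\alpha\,d\PP\le\mu$, $\mu_\alpha(A)=a$ and $\mu_\alpha(B)=b$.
\item The quantile functions $X_\alpha,Y_\alpha:(0,1)\to J_\alpha$ of $(\mu_\alpha)_A,(\mu_\alpha)_B$ satisfy $\ell_\alpha:=Y_\alpha-X_\alpha\ge d(A,B)$ almost everywhere.
\item Under $\PP\otimes dm$, $X_\alpha(m)$ and $Y_\alpha(m)$ are distributed as $u$ under $\mu_A$ and $\mu_B$ respectively, and the mean of $\ell_\alpha(m)$ is $W_1(\mu_A,\mu_B)$.
\end{enumerate}
\end{prop}

\begin{proof}
Apply Theorem \ref{thm:klartag} to $f=1_B/b-1_A/a$, and extend $u$ from $S$ to $\Omega$. Set $w_\alpha:=\mu_\alpha(A)/a=\mu_\alpha(B)/b$. Discard the needles with $w_\alpha=0$, divide the others by $w_\alpha$, and multiply $\PP$ by $w_\alpha$. This gives (1), as well as $\int(\mu_\alpha)_A\,d\PP=\mu_A$ and $\int(\mu_\alpha)_B\,d\PP=\mu_B$, and hence (3).

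An optimal coupling of $\mu_A$ and $\mu_B$ is concentrated on pairs $(x,y)\in T^2$ with $u(y)-u(x)=d(x,y)$. Such points lie in the same class. Hence $\mu_A(V\cap\{u>s\})\le\mu_B(V\cap\{u>s\})$ for every measurable union $V$ of classes and every rational $s$. It follows that $X_\alpha\le Y_\alpha$ for almost every $\alpha$. Since $X_\alpha(m)\in A$ and $Y_\alpha(m)\in B$ for almost every $m$, we get (2).

If $\Omega=\R$, let $F_A,F_B$ be the distribution functions of $\mu_A,\mu_B$. Take $u'=\mathrm{sign}(F_A-F_B)$, use as needles the restrictions of $\mu$ to the components of $\{F_A\ne F_B\}$, and normalize as above.
\end{proof}

Fix a needle with density $p$, drop the index $\alpha$, and put $Z_t:=(1-t)X+tY$. For $m<m'$ we have $a(m'-m)\le\int_{X(m)}^{X(m')}p$. Thus $p(X)X'\ge a$ almost everywhere, and likewise $p(Y)Y'\ge b$. Since $(\log p)''\le\kappa$, for almost every $m$ and all $t\in[0,1]$:
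\begin{equation}\label{eq:jac}
p(Z_t)\,(X')^{1-t}(Y')^{t}\ge a^{1-t}b^t\exp\Big(-\frac\kappa2t(1-t)\ell^2\Big)~.
\end{equation}
This is the one-dimensional form of the usual estimate for displacement interpolation (cf.\ \cite{CMS}). We also recall that for a monotone function $Z$ and a Borel function $h\ge0$:
\begin{equation}\label{eq:change}
\int h(Z(m))\,|Z'(m)|\,dm\le\int h(z)\,dz~.
\end{equation}

\section{An Isoperimetric HWI Inequality}\label{sec:HWI}

For $a,b,\ell>0$ define:
\[
R(a,b)^2:=2\,\frac{a+b}{b-a}\log\frac ba~,\qquad \Psi_{a,b}(\ell):=\frac{ab}{2(a+b)}\Big(\frac{R(a,b)^2}{\ell}-\kappa\ell\Big)_+~,
\]
with $R(a,a):=2$ by continuity. Both are symmetric in $a,b$, and $\Psi_{a,b}$ is convex. We abbreviate $R_v:=R(v,1-v)$.

\subsection{Crossing a Point of a Needle}

The main observation is a bound on the mass which can be transported across a single point.

\begin{lem}\label{lem:cross}
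In the setting of Proposition \ref{prop:loc}, assume $a\le b$. Then on each needle:
\[
\int_{\{m\,:\,X(m)<z<Y(m)\}}\Psi_{a,b}(\ell(m))\,dm\le p(z)\qquad\forall z\in J~.
\]
\end{lem}

\begin{proof}
Write $R=R(a,b)$ and $\Lambda=\log(b/a)\ge0$. With the obvious interpretation when $\Lambda=0$:
\begin{equation}\label{eq:R}
\frac{R^2}2-\Lambda=\frac{2\Lambda}{e^\Lambda-1}\le2~,\qquad\int_0^1e^{-\Lambda s}ds=\frac{2(a+b)}{bR^2}~.
\end{equation}
For $\xi,\eta>0$ set:
\[
\ell=\xi+\eta~,\qquad t=\frac\xi\ell~,\qquad\omega=\frac{\kappa\ell^2}{R^2}~,\qquad\tau=t-\min(\omega,1)\,t(1-t)\in[0,1]~.
\]
Where $\omega\ge1$ we have $\tau=t^2$. Where $\omega<1$ we have $\tau=t-\kappa\xi\eta/R^2$, so that:
\[
\partial_\xi\tau=\frac{(1-\omega)(1-t)}{\ell}~,\qquad\partial_\eta\tau=-\frac{(1+\omega)t}{\ell}~.
\]
Being continuous, $\tau$ is therefore increasing in $\xi$ and decreasing in $\eta$ on the whole quadrant.

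On the interval $\{m:X(m)<z<Y(m)\}$ substitute $\xi=z-X(m)$ and $\eta=Y(m)-z$. Then $Z_t(m)=z$, and $\tau$ becomes a non-increasing function of $m$. At almost every $m$ with $\omega<1$, the arithmetic-geometric means inequality, the bound $\frac{1+\omega}{1-\omega}\ge e^{2\omega}$ and (\ref{eq:jac}) give:
\begin{align*}
-\tau'&=\frac{(1-t)(1-\omega)X'+t(1+\omega)Y'}{\ell}\ge\frac{1-\omega}{\ell}\,e^{2\omega t}(X')^{1-t}(Y')^t\\
&\ge\frac{a(1-\omega)}{\ell\,p(z)}\exp\Big(2\omega t+\Lambda t-\frac{R^2}{2}\omega t(1-t)\Big)\ge\frac{a(1-\omega)}{\ell\,p(z)}\,e^{\Lambda\tau}~.
\end{align*}
The last step uses the first part of (\ref{eq:R}). Multiply by $e^{-\Lambda\tau}$ and integrate. By (\ref{eq:change}) and the second part of (\ref{eq:R}):
\[
\frac{a}{p(z)}\int_{\{X<z<Y\}}\frac{(1-\omega)_+}{\ell}\,dm\le\frac{2(a+b)}{bR^2}~.
\]
This is the assertion.
\end{proof}

\subsection{Boundary Measure and the $1$-Wasserstein Distance}

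\begin{thm}\label{thm:HWI}
Let $\mu$ be $\kappa$-semi-convex with a finite first moment. Let $E$ be a Borel set with $\mu(E)=v\in(0,1)$, and set $W:=W_1(\mu_E,\mu_{\Omega\setminus E})$. Then:
\begin{equation}\label{eq:HWI}
\frac{R_v^2}{2}=\frac{1}{1-2v}\log\frac{1-v}{v}\;\le\;W\,\frac{\mu^+(E)}{v(1-v)}+\frac\kappa2W^2~.
\end{equation}
\end{thm}

\begin{proof}
We first claim that if $A,B$ have measures $a,b>0$ and are at positive distance, then every $\eps$-barrier $N$ between them satisfies:
\begin{equation}\label{eq:three}
\mu(N)\ge\eps\,\Psi_{a,b}\big(W_1(\mu_A,\mu_B)\big)~.
\end{equation}
Suppose that $\mu$ is smoothly $\kappa$-semi-convex and $A,B$ are bounded. By symmetry we may assume $a\le b$. Integrating Lemma \ref{lem:cross} over $z\in N\cap J_\alpha$ gives:
\[
\mu_\alpha(N)\ge\int_0^1\Psi_{a,b}(\ell_\alpha)\,\big|N\cap(X_\alpha,Y_\alpha)\big|\,dm\ge\eps\int_0^1\Psi_{a,b}(\ell_\alpha)\,dm~.
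\]
Integration in $\alpha$ and Jensen's inequality yield (\ref{eq:three}).

For fixed bounded $A,B$, both sides of (\ref{eq:three}) are continuous in $\kappa$ and under total-variation convergence of $\mu$. The smoothness assumption may thus be dropped. Boundedness is then removed by intersecting $A$ and $B$ with large balls, using the finite first moment.

Now assume $\mu^+(E)<\infty$, as otherwise there is nothing to prove. Take $A=E$, $B=\Omega\setminus E_\eps$ and $N=E_\eps\setminus E$. As $\eps\to0$ we have $\mu(N)\to0$, so $b\to1-v$ and $W_1(\mu_A,\mu_B)\to W$. Hence $\mu^+(E)\ge\Psi_{v,1-v}(W)$, which implies (\ref{eq:HWI}).
\end{proof}

\begin{rem}
The HWI inequality of \cite{OV} reads $H\le W_2\sqrt I+\frac\kappa2W_2^2$, where $I$ is the Fisher information. In (\ref{eq:HWI}) the normalized boundary measure replaces $\sqrt I$, and $W_1$ replaces $W_2$. For $\kappa=0$, equality is attained for each $v$ by the density proportional to $(\frac{1-v}v)^x$ on $(-1,1)$ and the set $E=(-1,0)$, for which $W=1$.
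\end{rem}

\begin{rem}
Lower bounds on the product of a perimeter and a Wasserstein distance are known as indeterminacy estimates. See Sagiv--Steinerberger \cite{SS}, Cavalletti--Farinelli \cite{CF}, who also use localization, and De Ponti--Farinelli \cite{DF}. For $\kappa=0$, the estimate of \cite{DF} gives $W\mu^+(E)\ge c\min(v,1-v)$. Gaussian isoperimetry requires the additional logarithm in (\ref{eq:HWI}), and the optimal constant requires the exact curvature term.
\end{rem}

\subsection{Reversing the Hierarchy}

\begin{thm}\label{thm:main}
If $\mu$ is $\kappa$-semi-convex and $G_1^2>\kappa$, then for all $v\in(0,1)$:
\[
\I(v)\ge\frac12\Big(G_1-\frac\kappa{G_1}\Big)v(1-v)R_v\ge\frac12\Big(G_1-\frac\kappa{G_1}\Big)\I_\gamma(v)~.
\]
Consequently $G_2\ge G_{LS}\ge G_{Iso}\ge\frac12(G_1-\kappa/G_1)$.
\end{thm}

\begin{proof}
Let $E$, $v$ and $W$ be as in Theorem \ref{thm:HWI}, and put $\nu=s\mu_E+(1-s)\mu_{\Omega\setminus E}$. Then $\nu-\mu=(s-v)(\mu_E-\mu_{\Omega\setminus E})$, so:
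\[
W_1(\nu,\mu)=|s-v|\,W~,\qquad H(\nu|\mu)=s\log\frac sv+(1-s)\log\frac{1-s}{1-v}~.
\]
Choose $s=1-v$, or let $s\to1/2$ if $v=1/2$. The definition of $G_1$ gives:
\begin{equation}\label{eq:KS}
G_1W\le R_v~.
\end{equation}
(The number $1/R_v$ is the subgaussian constant of a Bernoulli variable, found by Kearns and Saul \cite{KS}.) By (\ref{eq:HWI}) and (\ref{eq:KS}):
\[
\mu^+(E)\ge\frac{v(1-v)}2\Big(\frac{R_v^2}W-\kappa W\Big)\ge\frac{v(1-v)R_v}{2}\Big(G_1-\frac\kappa{G_1}\Big)~.
\]
Finally, apply (\ref{eq:KS}) to a half-line under the standard Gaussian measure. There $G_1=1$ and $W=\I_\gamma(v)/(v(1-v))$, so $\I_\gamma(v)\le v(1-v)R_v$.
\end{proof}

\section{Optimality}\label{sec:examples}

\subsection{The Exponential Measure}

We need a variant of Talagrand's inequality for the exponential measure \cite{Tal} in which the cost has slope exactly $1$ at infinity. The proof follows his method. Define:
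\[
w(x):=\int_0^{|x|}\frac{s(s+1)}{(s+2)^2}\,ds=|x|-3\log\Big(1+\frac{|x|}2\Big)+\frac{|x|}{2+|x|}~.
\]
On $\R_+$ this function is increasing, and:
\begin{equation}\label{eq:w}
w(x)\ge c\min(x,x^2)~,\qquad w(x)\ge x-3\log(1+x)~.
\end{equation}

\begin{lem}\label{lem:exp}
Let $\eta=e^{-x}dx$ on $(0,\infty)$. For every probability measure $\nu$, the transport cost between $\nu$ and $\eta$ for the cost function $w(x-y)$ is at most $H(\nu|\eta)$.
\end{lem}

\begin{proof}
By Kantorovich duality, we must show that $\int\phi_1d\nu-H(\nu|\eta)\le\int\phi_0\,d\eta$ for bounded continuous $\phi_0,\phi_1$ with $\phi_1(y)-\phi_0(x)\le w(x-y)$. The left side is maximal when $\nu$ is proportional to $e^{\phi_1}\eta$. It thus suffices to prove the lemma when $\log(d\nu/d\eta)$ is bounded and continuous.

Let $x\mapsto x+h(x)$ be the increasing map pushing $\eta$ onto $\nu$. Then $h$ is $C^1$, $h(0)=0$, and $h$ and $\log(1+h')$ are bounded. Recall that $\int F\,d\eta=\int F'd\eta$ for Lipschitz $F$ with $F(0)=0$. By a change of variables:
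\[
H(\nu|\eta)=\int\big(h-\log(1+h')\big)d\eta=\int\big(h'-\log(1+h')\big)d\eta~.
\]
For $y>-1$ and $|s|<1$, minimizing $(1-s)y-\log(1+y)$ over $y$ shows that:
\[
y-\log(1+y)\ge sy+s+\log(1-s)\ge sy+|s|+\log(1-|s|)~.
\]
Let $\phi(x):=|x|-2\log(1+|x|/2)$, so that $\phi'(x)=x/(2+|x|)$. Take $y=h'$ and $s=\phi'(h)$. Since $\int\phi'(h)h'\,d\eta=\int\phi(h)\,d\eta$ and $\phi+|\phi'|+\log(1-|\phi'|)=w$, we obtain $H(\nu|\eta)\ge\int w(h)\,d\eta$.
\end{proof}

\subsection{The Examples}

The potentials below consist of arcs of extremal curvature $-\kappa$, whose endpoints lie on a convex parabola. For $G^2<\kappa$ the conclusion is in the spirit of the counterexamples of \cite{Wang,CW}. The main case for us is $G^2\ge\kappa$, where all four constants are computed exactly.

\begin{thm}\label{thm:example}
For every $\kappa\ge0$ and $G>0$ there is a $\kappa$-semi-convex probability measure on $(0,\infty)$ with $G_1=G$, such that:
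\begin{enumerate}
\item If $G^2\ge\kappa$, then $G_2=G$ and $G_{LS}=G_{Iso}=\frac12(G-\kappa/G)$.
\item If $G^2<\kappa$, then no Poincar\'e inequality holds, and so $G_2=G_{LS}=G_{Iso}=0$.
\end{enumerate}
\end{thm}

\begin{proof}
By scaling, assume $G=1$. Let $L_0=0$ and $L_{j+1}=\exp(L_j)$. For a large constant $K\ge1$, allowed to depend on $\kappa$, define:
\[
\psi(x):=\frac{x^2}2+Kx+\frac{1+\kappa}2(x-L_j)(L_{j+1}-x)~,\qquad x\in[L_j,L_{j+1}]~.
\]
Let $\mu$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-\psi}$. We have $\psi(x)=Kx+U(x)-\kappa x^2/2$, where $U$ is the piecewise linear interpolation of $\frac{1+\kappa}2x^2$ at the points $L_j$. Since $U$ is convex, $\mu$ is $\kappa$-semi-convex.

\medskip\noindent\emph{Step 1: upper bounds.}
On $(L_{j-1},L_j)$ we have $\psi'(x)=K+\frac{1+\kappa}2(L_{j-1}+L_j)-\kappa x$. Hence, uniformly on $(L_j-2,L_j)$ as $j\to\infty$:
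\begin{equation}\label{eq:asymp}
\psi'=\frac{1-\kappa}2L_j+O(\log L_j)~,\qquad\psi=\frac{L_j^2}2+O(L_j)~.
\end{equation}
Let $\chi$ be the probability density proportional to $\exp(1/(x(x+1)))$ on $(-1,0)$. It satisfies $\int|\chi'/\chi|^q\chi<\infty$ for all $q\ge1$. Let $\nu_j$ have density $\chi(x-L_j)$, and set $f_j:=\sqrt{d\nu_j/d\mu}$. By (\ref{eq:asymp}):
\[
H(\nu_j|\mu)=Ent_\mu(f_j^2)=\Big(\frac12+o(1)\Big)L_j^2~,\qquad W_1(\nu_j,\mu)\ge L_j-O(1)~,
\]
and:
\[
2\int(f_j')^2d\mu=\frac12\int\Big(\frac{\chi'}{\chi}(x-L_j)+\psi'(x)\Big)^2d\nu_j=\Big(\frac{(1-\kappa)^2}8+o(1)\Big)L_j^2~.
\]
Therefore $G_1\le1$ and $G_{LS}\le|1-\kappa|/2$.

\medskip\noindent\emph{Step 2: the case $\kappa\le1$.}
Let $0\le x<y=x+h$. Since $U$ is convex and $U(0)=0$, we have $U(y)-U(x)\ge\frac hyU(y)\ge\frac{1+\kappa}2hy$. As $y\ge h$, it follows that:
\[
\psi(y)-\psi(x)\ge Kh+\frac{1-\kappa}2hy+\frac\kappa2h^2\ge Kh+\frac{h^2}2~.
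\]
The homeomorphism $\Theta(x):=-\log\mu((x,\infty))$ pushes $\mu$ onto $\eta$. Integrating the inequality $e^{-\psi(s+h)}\le e^{-Kh-h^2/2}e^{-\psi(s)}$ over $s>x$ gives:
\begin{equation}\label{eq:incr}
\Theta(x+h)-\Theta(x)\ge Kh+\frac{h^2}2~.
\end{equation}

If $K$ is large enough, then $w(Kh+h^2/2)\ge h^2/2$ for all $h\ge0$. Indeed, for $h$ larger than some universal $h_0$, this follows from $K\ge1$ and the second bound in (\ref{eq:w}). For $h\le h_0$ it follows from the first bound once $K$ is large.

Thus $\frac12|x-y|^2\le w(\Theta(x)-\Theta(y))$. Applying Lemma \ref{lem:exp} to $\Theta_*\nu$ yields $\frac12W_2^2(\nu,\mu)\le H(\nu|\mu)$ for all $\nu$. Together with Step 1, this shows $G_1=G_2=1$. By Theorem \ref{thm:main} (which is not needed if $\kappa=1$) and Step 1:
\[
\frac{1-\kappa}2\le G_{Iso}\le G_{LS}\le\frac{1-\kappa}2~.
\]

\medskip\noindent\emph{Step 3: the case $\kappa>1$.}
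We verify (\ref{eq:BG}). On $[0,1]$ we have $\psi(x)\le(K+\frac{1+\kappa}2)x$, so $\int e^{-\psi}\ge1/(2K)$ for large $K$. The density of $\mu$ is then at most $2Ke^{-x^2/2-Kx}$, and its mean is at most $2/K$. Hence a $1$-Lipschitz $u$ of mean zero satisfies $|u(x)|\le x+2/K$. For $0\le\lambda\le K/2$:
\[
\int e^{\lambda u}d\mu\le1+\frac{\lambda^2}2\int_0^\infty\Big(x+\frac2K\Big)^2e^{Kx/2+1}\,2Ke^{-Kx}dx=1+\frac{C\lambda^2}{K^2}~.
\]
For $\lambda\ge K/2$ we have $(\lambda-K)_+^2\le\lambda^2-\lambda K/2$, and so:
\[
\int e^{\lambda u}d\mu\le2K\sqrt{2\pi}\,e^{2\lambda/K+(\lambda-K)_+^2/2}\le2K\sqrt{2\pi}\,e^{-\lambda(K/4-2/K)}\,e^{\lambda^2/2}~.
\]
For large $K$ both bounds are at most $e^{\lambda^2/2}$. With Step 1, this gives $G_1=1$.

Let $f$ vanish to the left of $L_j-2$, equal $1$ to the right of $L_j-1$, and be affine in between. For large $j$ we have $Var_\mu(f)\ge\mu\{f=0\}\,\mu\{f=1\}\ge\frac12\mu([L_j-1,L_j])$. On the other hand, by (\ref{eq:asymp}):
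\[
\int(f')^2d\mu=\mu([L_j-2,L_j-1])\le e^{-(\kappa-1)L_j/4}\,\mu([L_j-1,L_j])~.
\]
So no Poincar\'e inequality holds. Since $G_2>0$ would imply one \cite{OV}, the proof is complete.
\end{proof}

\begin{rem}
In case (1), the product of $\mu$ with a Gaussian measure of covariance $G^{-2}Id$ has the same four constants. Indeed, the $W_2$ inequality tensorizes \cite{Tal}, the constants cannot decrease when passing to a marginal, and Theorem \ref{thm:main} applies. Thus (\ref{eq:main}) and (\ref{eq:OV}) are optimal in every dimension.
\end{rem}

\subsection{Costs of Sub-Quadratic Growth}

For convex potentials and $p\in(1,2)$, Gentil, Guillin and Miclo \cite{GGM} deduced a modified log-Sobolev inequality from a Transport-Entropy inequality whose cost grows like $d^p$. Milman \cite[Section 2.3]{Mil12} questioned whether this extends to $\kappa>0$. It does not, however strong the Transport-Entropy inequality is.

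\begin{cor}\label{cor:GGM}
Let $p\in(1,2)$ and $\kappa,D>0$. There is a $\kappa$-semi-convex measure $\mu$ on $\R$ with the following two properties. For the cost function $\min((Dd)^2,(Dd)^p)$, the transport cost between any $\nu$ and $\mu$ is at most $H(\nu|\mu)$. Yet there are no finite $Q$ and $q\ge2$ such that, for all positive locally Lipschitz $f$:
\[
Ent_\mu(f^2)\le Q\int\max\big(|f'/f|^2,|f'/f|^q\big)f^2d\mu~.
\]
\end{cor}

\begin{proof}
By scaling assume $\kappa=1$, and take the measure constructed above. By (\ref{eq:w}), $w(Kh+h^2/2)\ge c\min(K^2h^2,K^{2-p}h^p)$. For large $K$, the first property thus follows from (\ref{eq:incr}) and Lemma \ref{lem:exp}. For the second, test $f^2=f_j^2+\delta$ and let $\delta\to0$. The left side tends to $(\frac12+o(1))L_j^2$, while the right side is $O(\log^qL_j)$ by (\ref{eq:asymp}).
\end{proof}

\section{The Reverse Jensen Inequality in the Critical Case}\label{sec:critical}

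At the threshold $G_1^2=\kappa$, Gaussian isoperimetry is no longer available. Two weaker properties survive: a linear isoperimetric inequality, and Gaussian growth of the neighborhoods of a set.

\subsection{Expansion of Sets}

\begin{lem}\label{lem:growth}
Let $\mu$ be $1$-semi-convex with $G_1\ge1$. Let $A,B$ be bounded Borel sets with $d(A,B)>0$, $a=\mu(A)>0$ and $b=\mu(B)\ge1/4$. Then:
\begin{enumerate}
\item $\mu(A_r)\ge\frac a8\exp(r^2/2-5r)$ for $0<r\le d(A,B)$.
\item $\mu(N)\ge c\,a\,\eps$ for every $\eps$-barrier $N$ between $A$ and $B$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume first that $\mu$ is smoothly $1$-semi-convex, and apply Proposition \ref{prop:loc}. Put $\rho:=\sqrt{2\log(1/a)}$, $\Delta:=\rho+5$ and $\bar u:=\int u\,d\mu$. By (\ref{eq:BG}) and Markov's inequality:
\begin{equation}\label{eq:tails}
\mu_A\{u\le\bar u-\rho-2\}+\mu_B\{u\ge\bar u+3\}\le e^{-2}+4e^{-9/2}<\frac14~.
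\end{equation}
Hence the sets $\Gamma_\alpha:=\{m:\ell_\alpha(m)\le\Delta\}$ satisfy $\int|\Gamma_\alpha|\,d\PP\ge1/2$. In particular $d(A,B)\le\Delta$.

Let $s\in[0,\Delta]$ and $t=s/\Delta$. We have $Z_t'\ge(X')^{1-t}(Y')^t$ and $\rho^2\ge\Delta^2-10\Delta$. So (\ref{eq:jac}) gives, almost everywhere on $\Gamma_\alpha$:
\[
p(Z_t)Z_t'\ge\frac a4\exp\Big(\frac{t\rho^2}2-\frac{s(\Delta-s)}2\Big)\ge\frac a4\,e^{s^2/2-5s}~.
\]
By (\ref{eq:change}), for every Borel set $N$:
\begin{equation}\label{eq:occupation}
e^{5s-s^2/2}\mu_\alpha(N)\ge\frac a4\,\big|\{m\in\Gamma_\alpha:Z_{s/\Delta}(m)\in N\}\big|~.
\end{equation}

For almost every $m\in\Gamma_\alpha$, the path $s\mapsto Z_{s/\Delta}(m)$ is a minimizing geodesic from $A$ to $B$ of speed at most $1$. To prove (1), take $N=A_r$ and $s<r$, so that the right side of (\ref{eq:occupation}) is $\frac a4|\Gamma_\alpha|$. Integrate in $\alpha$ and let $s\to r$. To prove (2), note that each such path spends time at least $\eps$ in the barrier $N$. Integrating (\ref{eq:occupation}) in $s$ and then in $\alpha$ gives $\sqrt{2\pi}\,e^{25/2}\mu(N)\ge a\eps/8$.

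In general, run this argument for the approximating measures $\mu_k$, keeping the same $\rho$ and $\Delta$. Their functions $u_k$ are $1$-Lipschitz on $\Omega$, so (\ref{eq:tails}) holds for $u_k$ under $\mu$, with $\bar u=\int u_k\,d\mu$. By total-variation convergence it holds under $\mu_k$ up to an error $o(1)$. Thus $\int|\Gamma_\alpha|\,d\PP\ge1/2$ for large $k$. Since $\mu_k(A)\to a$, $\mu_k(B)\to b$ and $\kappa_k\to1$, (\ref{eq:occupation}) holds up to a factor $1-o(1)$, uniformly in $s$ and $\alpha$. Both conclusions therefore pass to the limit.
\end{proof}

Write $\theta(v):=\log\frac v{1-v}$.

\begin{cor}\label{cor:logit}
Let $\mu$ be $1$-semi-convex with $G_1\ge1$. If $A,B$ are Borel sets of positive measure and $d(A,B)\ge r>0$, then:
\[
\theta(1-\mu(B))-\theta(\mu(A))\ge c\max(r,r^2)~.
\]
\end{cor}

\begin{proof}
Let $0<\mu(E)<1$ and $\mu^+(E)<\infty$. Intersect $E$ and $\Omega\setminus E_\eps$ with a large ball. For small $\eps$, one of the resulting sets has measure at least $1/4$. Applying Lemma \ref{lem:growth}(2) and passing to the limit, we get:
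\[
\mu^+(E)\ge c\,\mu(E)(1-\mu(E))~.
\]
The non-decreasing function $s\mapsto\theta(\mu(A_s))$ therefore has derivative at least $c$ almost everywhere on $(0,r)$. Since $\mu(A_r)\le1-\mu(B)$, the left side of the assertion is at least $cr$.

That left side is symmetric in $A$ and $B$, and the sets $A_{r/2}$ and $B_{r/2}$ are disjoint. We may thus assume $\mu(A_{r/2})\le1/2$. Apply Lemma \ref{lem:growth}(1) to the intersections of $A$ and $\Omega\setminus A_{r/2}$ with large balls. This gives:
\[
\theta(1-\mu(B))-\theta(\mu(A))\ge\log\frac{\mu(A_{r/2})}{\mu(A)}\ge\frac{r^2}8-\frac{5r}2-\log8~.
\]
Use this bound for large $r$, and the linear one otherwise.
\end{proof}

\subsection{From Expansion to Transport}

The last step is a comparison with a one-dimensional measure having exponential tails. A similar passage from set expansion to infimum convolution inequalities was used by Lata{\l}a and Wojtaszczyk \cite{LW}.

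\begin{thm}\label{thm:critical}
If $\mu$ is $\kappa$-semi-convex and $G_1^2\ge\kappa$, then $G_2\ge c\,G_1$, where $c>0$ is a universal constant.
\end{thm}

\begin{proof}
We may assume $G_1>0$, and by scaling $G_1=1$. Then $\mu$ is $1$-semi-convex.

Let $\zeta$ be the logistic measure on $\R$, with distribution function $\theta^{-1}$. It satisfies a Poincar\'e inequality. By the theorem of Bobkov, Gentil and Ledoux \cite[Corollary 5.1]{BGL} in its dual form, there is $c_0>0$ such that bounded Borel functions $F_0,F_1$ satisfy:
\begin{equation}\label{eq:tau}
F_1(s)-F_0(t)\le c_0\min(|s-t|,|s-t|^2)\quad\forall s,t\qquad\Rightarrow\qquad\log\int e^{F_1}d\zeta\le\int F_0\,d\zeta~.
\end{equation}

Let $c\le1$ be the constant of Corollary \ref{cor:logit}, and put $\delta:=c_0c^2$. Let $\phi_0,\phi_1$ be bounded continuous functions on $\Omega$ with $\phi_1(y)-\phi_0(x)\le\delta\,d(x,y)^2$ for all $x,y$. Let $F_i(t)$ be the quantile of $\phi_i$ under $\mu$ at level $\theta^{-1}(t)$. Then $F_i$ has the same law under $\zeta$ as $\phi_i$ has under $\mu$.

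We check the hypothesis of (\ref{eq:tau}). Suppose that $F_1(s)-F_0(t)=\delta r^2$ with $r>0$. The sets $A=\{\phi_0\le F_0(t)\}$ and $B=\{\phi_1\ge F_1(s)\}$ have positive measure and satisfy:
\[
d(A,B)\ge r~,\qquad\theta(\mu(A))\ge t~,\qquad\theta(1-\mu(B))\le s~.
\]
By Corollary \ref{cor:logit}, $s-t\ge c\max(r,r^2)$. Hence $\delta r^2\le c_0\min(|s-t|,|s-t|^2)$, as required.

It follows that $\log\int e^{\phi_1}d\mu\le\int\phi_0\,d\mu$. By the variational formula for entropy, $\int\phi_1d\nu-\int\phi_0\,d\mu\le H(\nu|\mu)$ for every $\nu$. Kantorovich duality now gives $\delta\,W_2^2(\nu,\mu)\le H(\nu|\mu)$, that is, $G_2\ge\sqrt{2\delta}$.
\end{proof}

By Theorem \ref{thm:example}(2), the condition $G_1^2\ge\kappa$ cannot be relaxed to $G_1^2\ge(1-\eps)\kappa$ for any $\eps>0$, even if the constant is allowed to depend on the measure.

\end{document}
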